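\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[numbers,square,comma,sort&compress]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\mfucb}{\textnormal{\textsf{MF-UCB}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\lam}[1]{\lambda^{(#1)}}
\newcommand{\zet}[1]{\zeta^{(#1)}}
\newcommand{\gam}[1]{\gamma^{(#1)}}
\newcommand{\gap}[1]{\Delta_k^{(#1)}}
\newcommand{\wid}[1]{w_{k,t}^{(#1)}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\kmap}{\llbracket k\rrbracket}
\newcommand{\nL}{n_\Lambda}

\title{A Short Regret Analysis for the Multi-fidelity Multi-armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

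\begin{abstract}
We revisit the multi-fidelity bandit of Kandasamy, Dasarathy, Schneider and P\'oczos,
in which each of $K$ arms can be sampled at $M$ levels of cost and accuracy. Their main
theorem shows that the \mfucb{} algorithm has logarithmic regret, with each suboptimal
arm charged only at the fidelity which rules it out. The original proof develops
expectation bounds and tail bounds for the play counts, and then a concentration
argument for the random number of plays. We prove the theorem in about a page, with one
counting argument and one union bound. The key step is to classify the plays of an arm
by a single confidence width, instead of by the fidelity played. The proof gives
explicit constants and needs an exploration parameter $\rho>2$ in place of $\rho>4$.
\end{abstract}

\section{Introduction}

Upper confidence bound (UCB) strategies for the $K$-armed bandit have a famously short
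analysis~\citep{auer02,bubeck12}. An arm with a wide confidence interval has not been
played often, and a bad arm with a narrow interval is played only when some interval
fails. Together these facts give $O(\log n)$ regret after $n$ plays.

\citet{kandasamy16} extended UCB to problems where an expensive experiment has cheap but
biased substitutes, such as a brief trial of an advertisement in place of a full
campaign. The learner now spends a capital $\Lambda$, and chooses a \emph{fidelity} along
with each arm. Two features make the analysis of their algorithm, \mfucb, much longer
than that of UCB. An arm behaves differently below, at and above the fidelity which
rules it out. Moreover, the number $N$ of plays bought by the capital depends on the
observed rewards. In this paper we show that neither feature needs a probabilistic
argument of its own. Our contributions are the following.

\begin{enumerate}
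\item A \textbf{short proof} of the regret bound of~\citep{kandasamy16}, for the same
algorithm and the same partition of the arms, and for all $\rho>2$. It is given in full
in Appendix~\ref{app:upper} and uses no outside results.
\item Two \textbf{refinements}, which the proof does not need. The estimate on $N$
obtained with high probability in~\citep{kandasamy16} holds on every sample path, and
the regret bound extends to all $\rho>1$.
\end{enumerate}

\subsection*{Related Work}

The closest work is~\citep{kandasamy16}, whose proof is the only earlier one we know of.
We take from it the partition of the arms, the observation that the switching rule caps
the plays at low fidelities, and the calculation which compares costs across fidelities
(Step~2 in Appendix~\ref{app:thm}). Its authors also remark that $\rho>2$ could be
reached by redesigning the partition. Their complementary lower bound is a separate
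result, which we do not revisit.

Our two lemmas adapt the classical argument of \citet{auer02}, in the form given in
Chapter~2 of \citet{bubeck12}. For a different budgeted problem, \citet{perrault19}
handle a random horizon by splitting the regret into a part logarithmic in the horizon
and a part of bounded expectation; our decomposition is of this kind. \citet{lu26}
study two fidelities with an improving proxy. They bound the horizon by the capital
divided by the lowest cost, as we do, and count plays on a single good event. Their
algorithm is given the capital in advance and their guarantee holds with high
probability, so it does not yield the bound in expectation for the anytime algorithm
\mfucb. Other work treats a different notion of regret~\citep{wang23} or best arm
identification~\citep{wang23,poiani24}.

\section{The Multi-fidelity Bandit Problem}

We recall the model of~\citep{kandasamy16}. Playing arm $k\in\Kcal=\{1,\dots,K\}$ at
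fidelity $m\in\{1,\dots,M\}$ costs $\lam{m}$ and returns an independent sample from a
fixed distribution with mean $\mu_k^{(m)}$. The costs satisfy
$0<\lam{1}<\dots<\lam{M}$. For known numbers $\zet{1}>\dots>\zet{M}=0$, the biases
satisfy
\begin{equation}
|\mu_k^{(m)}-\mu_k^{(M)}|\le\zet{m}.
\label{eqn:bias}
\end{equation}

\noindent\textbf{Notation:}
Let $\mu_\star=\max_k\mu_k^{(M)}$, let $\Kcal_\star$ be the set of arms attaining it, and
fix $k_\star\in\Kcal_\star$. To avoid a trivial case, assume $\Kcal_\star\ne\Kcal$. The
gaps are $\gap{m}=\mu_\star-\mu_k^{(m)}-\zet{m}$. The arm and fidelity played in round
$t$ are $(I_t,m_t)$, and $T^{(m)}_{k,t}$ counts the plays of $(k,m)$ in the first $t$
rounds. We draw the sequence of samples for each pair $(k,m)$ in advance, and write
$\Xbar^{(m)}_{k,s}$ for the average of its first $s$ terms.

\medskip
\noindent\textbf{Regret:}
The strategy is not told $\Lambda$, so we let it run forever. Let $N$ be the largest
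integer with $\sum_{t\le N}\lam{m_t}\le\Lambda$, and let
$\nL=\lfloor\Lambda/\lam{M}\rfloor$. The regret is
\begin{equation}
R(\Lambda)=\Big(\Lambda-\sum_{t=1}^N\lam{m_t}\Big)\mu_\star
+\sum_{k\notin\Kcal_\star}\gap{M}S_k,
\qquad\text{where}\quad S_k=\sum_{m=1}^M\lam{m}T^{(m)}_{k,N}
\label{eqn:regret}
\end{equation}
is the capital spent on arm $k$.

\medskip
\noindent\textbf{Regularity:}
There are a constant $\nu>0$ and an increasing bijection $\psi$ of $[0,\infty)$ such
that, for all $k$, $m$, $s\ge1$ and $\epsilon>0$,
\begin{equation}
\PP\big(\Xbar^{(m)}_{k,s}-\mu_k^{(m)}>\epsilon\big)\le\nu e^{-s\psi(\epsilon)},
\qquad
\PP\big(\Xbar^{(m)}_{k,s}-\mu_k^{(m)}<-\epsilon\big)\le\nu e^{-s\psi(\epsilon)}.
\label{eqn:conc}
\end{equation}
We also keep the decay condition of~\citep{kandasamy16}.

\begin{assumption}
\label{asm:decay}
For $1\le m\le M-2$, we have $\sum_{\ell=1}^m1/\psi(\zet{\ell})\le1/\psi(\zet{m+1})$.
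\end{assumption}

\section{The \mfucb{} Algorithm}

Given a parameter $\rho$, let $w(s,t)=\psi^{-1}\big((\rho\log t)/s\big)$. In round $t$,
the \emph{widths} and the \emph{index} of arm $k$ are
\[
\wid{m}=w\big(T^{(m)}_{k,t-1},\,t\big),
\qquad
B_{k,t}=\min_{1\le m\le M}\Big\{\Xbar^{(m)}_{k,\,T^{(m)}_{k,t-1}}+\wid{m}+\zet{m}\Big\}.
\]
If $(k,m)$ has not been played yet, its width and its term in the minimum are $+\infty$.
The switching thresholds are defined by
\begin{equation}
\psi(\gam{m})=\frac{\lam{m}}{\lam{m+1}}\,\psi(\zet{m})\quad\text{for }m<M,
\qquad\gam{M}=0,
\label{eqn:gamma}
\end{equation}
so that $0<\gam{m}<\zet{m}$ for $m<M$. In round $t=1,2,\dots$, \mfucb{} plays
\begin{equation}
I_t\in\operatorname*{argmax}_{k\in\Kcal}B_{k,t},
\qquad
m_t=\min\big\{m:\ w^{(m)}_{I_t,t}\ge\gam{m}\big\}.
\label{eqn:rule}
\end{equation}
This is Algorithm~1 of~\citep{kandasamy16}. The convention $\gam{M}=0$ makes fidelity
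$M$ the default when no lower one qualifies.

\section{Analysis}

Assign to each suboptimal arm the first fidelity at which its gap exceeds twice the
threshold,
\[
\kmap=\min\big\{m:\ \gap{m}>2\gam{m}\big\}.
\]
This exists because $\gap{M}>0$. The sets $\Kcal^{(m)}=\{k\notin\Kcal_\star:\kmap=m\}$
form the partition used in~\citep{kandasamy16}. Define
\[
H=\sum_{k\notin\Kcal_\star}\gap{M}\frac{\lam{\kmap}}{\psi(\gap{\kmap})}
=\sum_{m=1}^M\sum_{k\in\Kcal^{(m)}}\gap{M}\frac{\lam{m}}{\psi(\gap{m})},
\qquad
c_\psi=\max_{k\notin\Kcal_\star}\frac{\psi(\gap{\kmap})}{\psi(\gap{\kmap}/4)}.
\]

\begin{theorem}[Regret of \mfucb]
\label{thm:main}
Let $\rho>2$ and $\Lambda_0=4(\lam{M})^2/\lam{1}$. Under Assumption~\ref{asm:decay},
for every $\Lambda\ge\Lambda_0$,
\[
\EE[R(\Lambda)]\;\le\;6\rho\,c_\psi\,H\log\nL+C,
\]
where $C=\lam{M}\big(|\mu_\star|+\kappa\sum_k\gap{M}\big)$ and
$\kappa=M+\frac{(M+1)\nu}{\rho-2}$. That is, ignoring constants,
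$\EE[R(\Lambda)]/\log\nL\lesssim H$.
\end{theorem}

The last assertion, for $\rho>4$, is the main theorem of~\citep{kandasamy16}. The symbol
$\lesssim$ suppresses the same kinds of constants there as here. The original proof ends
with a factor $\rho$, a bound on $\psi(4x)/\psi(x)$, and an additive term of the form of
$C$. Our $c_\psi$ is finite for every $\psi$, is at most $\sup_{x>0}\psi(4x)/\psi(x)$,
and equals $16$ for quadratic $\psi$.

The term $C$ can be absorbed in either of two ways. Since $\nL\ge4$, the ratio
$\EE[R(\Lambda)]/\log\nL$ is at most $(6\rho c_\psi+C/H)H$ for all
$\Lambda\ge\Lambda_0$. It is at most $(6\rho c_\psi+1)H$ once we also have
$\log\nL\ge C/H$. Appendix~\ref{app:bounded} shows that for rewards in $[0,1]$ this
second threshold can be chosen independently of $K$ and the means.

\section{Proof Sketch}

Fix a suboptimal arm $k$ and let $m=\kmap$. Call a play of $k$ in round $t$
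\emph{narrow} if
\begin{equation}
\wid{m}<\gap{m}/2,
\label{eqn:narrow}
\end{equation}
and \emph{wide} otherwise. This refers to the width at fidelity $m$, whichever fidelity
is actually played.

A narrow play requires a confidence bound to fail. The expected number of narrow plays
is therefore bounded over the \emph{whole infinite run}. At a wide play the width at
fidelity $m$ exceeds $\gam{m}$, so the algorithm cannot go past fidelity $m$. The
fidelity it does use has a large width and hence few samples, so wide plays can be
counted \emph{on every sample path}. Table~\ref{tb:plays} lists the cases.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & fidelity $\ell<m$ & fidelity $m$ & fidelity $\ell>m$\\
\hline
wide, rounds $t\le n$ & $1+\rho\log n/\psi(\gam{\ell})$
 & $1+\rho\log n/\psi(\gap{m}/2)$ & $0$\\
\hline
narrow, all rounds & \multicolumn{3}{c|}{$(M+1)\nu/(\rho-2)$ in total, in expectation}\\
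\hline
\end{tabular}
\caption{Upper bounds on the number of plays of an arm $k\in\Kcal^{(m)}$.}
\label{tb:plays}
\end{table}

Neither row involves the distribution of $N$, and the crude bound
$N\le\Lambda/\lam{1}\le\nL^2$ suffices. This removes the separate expectation bounds at
and above fidelity $m$ in~\citep{kandasamy16}, both of its tail bounds, and its
concentration argument for $N$, which was the reason for $\rho>4$. It also avoids
conditioning on $N=n$, under which~\eqref{eqn:conc} need not remain valid.

\section{Conclusion}

The regret bound for \mfucb{} rests on the same two facts as the bound for UCB. The link
is that, for each arm, one width decides both whether the arm can be rejected and
whether it can be promoted to a more expensive fidelity. By the definition of $\kmap$,
rejection becomes possible first. Sorting the plays by that width leaves a union bound
as the only probabilistic step.

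\appendix

\section{Upper Bound}
\label{app:upper}

\subsection{Wide Plays}

\begin{lemma}
\label{lem:wide}
Fix an arm $k$, a fidelity $\ell$, and reals $\epsilon>0$ and $n\ge1$. At most
$1+\rho\log n/\psi(\epsilon)$ rounds $t\le n$ have both $(I_t,m_t)=(k,\ell)$ and
$\wid{\ell}\ge\epsilon$.
\end{lemma}

\begin{proof}
In such a round, $T^{(\ell)}_{k,t-1}$ is an integer between $0$ and
$\rho\log n/\psi(\epsilon)$. It increases after each such round, so no value occurs
twice.
\end{proof}

\subsection{Narrow Plays}

\begin{lemma}
\label{lem:narrow}
Let $\rho>2$, let $k$ be suboptimal and let $m=\kmap$. The number $Z_k$ of rounds
$t\ge1$ with $I_t=k$ and $\wid{m}<\gap{m}/2$ satisfies $\EE[Z_k]\le(M+1)\nu/(\rho-2)$.
\end{lemma}

\begin{proof}
Let $F_t$ be the event that, for some $1\le s<t$, at least one of the $M+1$ inequalities
\begin{equation}
\Xbar^{(m)}_{k,s}>\mu_k^{(m)}+w(s,t),
\qquad
\Xbar^{(\ell)}_{k_\star,s}<\mu_{k_\star}^{(\ell)}-w(s,t)\quad(\ell=1,\dots,M)
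\label{eqn:fail}
\end{equation}
holds. By~\eqref{eqn:conc}, each has probability at most $\nu t^{-\rho}$ for a given $s$.
Hence $\PP(F_t)\le(M+1)\nu t^{1-\rho}$. The event $F_1$ is empty.

Suppose $F_t$ does not occur. Then the $\ell$th term in the minimum defining
$B_{k_\star,t}$ is at least $\mu^{(\ell)}_{k_\star}+\zet{\ell}$, so
$B_{k_\star,t}\ge\mu_\star$ by~\eqref{eqn:bias}. If also $\wid{m}<\gap{m}/2$, then
$1\le T^{(m)}_{k,t-1}<t$ and
\[
B_{k,t}\;\le\;\mu_k^{(m)}+2\wid{m}+\zet{m}
\;=\;\mu_\star-\gap{m}+2\wid{m}\;<\;\mu_\star,
\]
so $I_t\ne k$. Thus round $t$ contributes to $Z_k$ only if $F_t$ occurs, and
\[
\EE[Z_k]\;\le\;(M+1)\nu\sum_{t\ge2}t^{1-\rho}\;\le\;\frac{(M+1)\nu}{\rho-2}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

Let $n=\Lambda/\lam{1}$. Every play costs at least $\lam{1}$, so $N\le n$. Fix a
suboptimal arm $k$, and write $m=\kmap$ and $\Delta=\gap{m}$.

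\medskip
\noindent\textbf{Step 1: The capital spent on arm $k$.}
Consider a play of $k$ which is not counted by $Z_k$. It has
$\wid{m}\ge\Delta/2>\gam{m}$, so $m_t\le m$ by~\eqref{eqn:rule}. If $m_t=\ell<m$, the same
rule gives $\wid{\ell}\ge\gam{\ell}$. We can therefore count these plays by
Lemma~\ref{lem:wide}, with $\epsilon=\gam{\ell}$ for $\ell<m$ and $\epsilon=\Delta/2$ for
$\ell=m$. As no play costs more than $\lam{M}$, on every sample path
\begin{equation}
S_k\;\le\;\rho A_k\log n+(M+Z_k)\lam{M},
\qquad\text{where}\quad
A_k=\sum_{\ell<m}\frac{\lam{\ell}}{\psi(\gam{\ell})}+\frac{\lam{m}}{\psi(\Delta/2)}.
\label{eqn:spent}
\end{equation}

\noindent\textbf{Step 2: Comparing the fidelities.}
Suppose $m\ge2$. Using~\eqref{eqn:bias} twice and then the minimality of $m$,
\[
\Delta\;\le\;\gap{M}\;\le\;\gap{m-1}+2\zet{m-1}
\;\le\;2\gam{m-1}+2\zet{m-1}\;\le\;4\zet{m-1}.
\]
Hence, by~\eqref{eqn:gamma} and Assumption~\ref{asm:decay},
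\[
\sum_{\ell<m}\frac{\lam{\ell}}{\psi(\gam{\ell})}
\;=\;\sum_{\ell<m}\frac{\lam{\ell+1}}{\psi(\zet{\ell})}
\;\le\;\frac{2\lam{m}}{\psi(\zet{m-1})}
\;\le\;\frac{2\lam{m}}{\psi(\Delta/4)}.
\]
For $m=1$ this sum is empty. In both cases
$A_k\le3\lam{m}/\psi(\Delta/4)\le3c_\psi\lam{m}/\psi(\Delta)$.

\medskip
\noindent\textbf{Step 3: Summing over the arms.}
The unspent capital lies in $[0,\lam{M})$. Substituting~\eqref{eqn:spent}
into~\eqref{eqn:regret}, and using Step~2 and Lemma~\ref{lem:narrow}, we get
\[
\EE[R(\Lambda)]\;\le\;3\rho\,c_\psi H\log n+C.
\]
For $\Lambda\ge\Lambda_0$ we have $\nL\ge\Lambda/(2\lam{M})$, and so
$\nL^2\ge\Lambda\Lambda_0/(2\lam{M})^2=n$. Thus $\log n\le2\log\nL$, which proves the
theorem.\qed

\section{Refinements}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Number of Plays}

\begin{proposition}
For $\Lambda\ge\lam{1}$, on every sample path,
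\[
N\;\le\;\nL+K\sum_{\ell<M}\Big(1+\frac{\rho\log(\Lambda/\lam{1})}{\psi(\gam{\ell})}\Big).
\]
\end{proposition}

\begin{proof}
The capital pays for at most $\nL$ plays at fidelity $M$. A play of any arm $k$ at a
fidelity $\ell<M$ has $\wid{\ell}\ge\gam{\ell}$. Apply Lemma~\ref{lem:wide} with
$n=\Lambda/\lam{1}$ to each such pair $(k,\ell)$.
\end{proof}

Hence $N\le2\nL$ once $\Lambda$ exceeds a threshold which does not depend on the means.
Step~1 used only that $N\le n$, so we may then take $n=2\nL$ in~\eqref{eqn:spent}. For
$\rho>2$, and without Assumption~\ref{asm:decay}, this gives
\[
\EE[R(\Lambda)]\;\le\;\rho\,(\log\nL+\log2)\sum_{k\notin\Kcal_\star}\gap{M}A_k+C.
\]
This has the same leading term as the explicit estimate in Appendix~A.3
of~\citep{kandasamy16}, with $\log2$ in place of $1+\log2$. The shorter proof therefore
loses nothing in the leading constant.

\subsection{Bounded Rewards}
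\label{app:bounded}

For rewards in $[0,1]$, Hoeffding's inequality gives~\eqref{eqn:conc} with $\nu=1$ and
$\psi(x)=2x^2$. Let $K'\ge1$ be the number of suboptimal arms. Since
$0<\gap{\kmap}\le\gap{M}\le1$, we have $H\ge K'\lam{1}/2$ and $C\le(1+\kappa)K'\lam{M}$.
Theorem~\ref{thm:main} then yields
\[
\frac{\EE[R(\Lambda)]}{\log\nL}\le(96\rho+1)H
\qquad\text{whenever }\Lambda\ge\Lambda_0\text{ and }
\log\nL\ge2(1+\kappa)\frac{\lam{M}}{\lam{1}}.
\]
This threshold depends only on $\rho$ and the sequence of costs. For unbounded means,
either the constant or the threshold has to depend on the means. Indeed, adding $b$ to
every reward leaves the plays and $H$ unchanged, but adds $b$ times the unspent capital
to $R(\Lambda)$.

\subsection{Smaller Exploration Parameters}

The simulations in~\citep{kandasamy16} use $\rho=2$. We can cover this value by the
standard device of allowing the optimal arm's index some slack; see, for example,
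Chapter~8 of \citet{lattimore20}. For suboptimal $k$ let
$\epsilon_k=\max\{\gam{\kmap},\gap{\kmap}/4\}$, and let
$\eta=\min_{k\notin\Kcal_\star}(\gap{\kmap}/2-\epsilon_k)$, which is positive.

\begin{proposition}
Theorem~\ref{thm:main} holds for every $\rho>1$ if $\kappa$ is replaced by
$M+(M+1)\nu q^2/\psi(\eta)$, where $q=\rho/(\rho-1)$.
\end{proposition}

\begin{proof}
With $m=\kmap$, let $Z_k$ now count the plays of $k$ with $\wid{m}<\epsilon_k$, and
replace $w(s,t)$ by $w(s,t)+\eta$ in~\eqref{eqn:fail}. Outside $F_t$ no such play can
occur in round $t$, because $\wid{m}<\epsilon_k$ implies
\[
B_{k,t}\;<\;\mu_\star-\gap{m}+2\epsilon_k+\eta\;\le\;\mu_\star-\eta\;\le\;B_{k_\star,t}.
\]
Each inequality in~\eqref{eqn:fail} now has probability at most
$\nu\min\{t^{-\rho},e^{-s\psi(\eta)}\}$. For $a>0$ we have
$\sum_{t\ge1}\min\{t^{-\rho},a\}\le\int_0^\infty\min\{x^{-\rho},a\}\,dx=qa^{1/q}$, so
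\[
\EE[Z_k]\;\le\;(M+1)\nu q\sum_{s\ge1}e^{-s\psi(\eta)/q}
\;\le\;\frac{(M+1)\nu q^2}{\psi(\eta)}.
\]
Step~1 holds with $\epsilon_k$ in place of $\Delta/2$, since $\epsilon_k\ge\gam{m}$.
Step~2 gives the same bound on $A_k$, since $\epsilon_k\ge\Delta/4$. Step~3 now applies
with the new bound on $\EE[Z_k]$.
\end{proof}

\end{document}
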